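# Representation and Testing of Mixed Lexicographic–Linear Preference Rules When Judgments Contain Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consumer makes forced choices between profiles described by $m$ discrete attributes, each with at most $L$ levels. Suppose that, on uniformly random profiles, the choices are nearly transitive and nearly unaffected by the levels that two profiles share. This paper proves that all but a small fraction of the choices then agree with a mixed rule satisfying both conditions exactly. The rule first sorts profiles on a bounded number of key attributes. It breaks ties with a score in which every other attribute enters linearly, with a small weight. The number of key attributes and the tolerated error rate depend on $L$ and on the desired accuracy, but not on $m$. The proof does not give their numerical values. It follows that the model can be tested with a questionnaire whose length does not depend on $m$. If, in addition, no single attribute has much effect on the ranks, least-squares regression on the ranks recovers almost all of the choices.

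*Key words:* lexicographic preferences; mixed decision strategies; linear models; preferential independence; conjoint measurement; response error

## 1. Introduction

A mixed decision strategy treats a few attributes differently from the rest. A person buying a car might first sort the models by body style and fuel type, and then choose within the best group by adding up the merits of dozens of smaller features. The first step is lexicographic, because no collection of small features overturns it. The second step is compensatory.

Models of screening and of lexicographic choice are common in marketing (Gilbride and Allenby 2004, Yee et al. 2007). Kohli and Jedidi (2007) show that several lexicographic rules over discrete attributes are special cases of a linear model. They assign each consumer to one model in a partially nested family, and they name error models and mixed strategies as subjects for further research. Schmitt and Martignon (2006) and Kohli et al. (2019) study the problem of fitting a lexicographic rule to imperfect data.

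This work takes the family of candidate rules as given. A prior question is whether the family is complete. Every model considered by Kohli and Jedidi is transitive, and in each one a comparison is unaffected by the levels that the two profiles share. The second property is called *preferential independence*. Can a consumer who nearly satisfies both properties be using a rule of some quite different kind?

Measurement theory answers related questions for consumers who make no errors. Debreu (1960) shows that independence implies additivity for continuous preferences over three or more essential, connected attributes. Luce and Tukey (1964) and Narens (1974) give algebraic conditions, and Fishburn (1975) axiomatizes lexicographic orders. Over finite attributes, independence does not imply additivity (Kraft et al. 1959), and a whole family of cancellation conditions is needed (Scott 1964). Chambers and Echenique (2025) study approximate versions of axioms for choice under risk and over time. None of these results allows a fixed fraction of the comparisons to be arbitrary. With many attributes, even a tiny fraction can include every pair of profiles that differ on only a few attributes, and those are the pairs from which trade-offs are ordinarily constructed.

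The present paper answers the question for attributes with a bounded number of levels, with error rates measured on uniformly random profiles. A consumer who rarely violates transitivity and independence is close to a mixed rule. All interactions in this rule, and all of its noncompensatory behavior, involve a number of attributes that stays bounded as the product description grows. We assume no utility function and no probability model for the errors.

To our knowledge, this is the first such result for preferential independence. Its closest relatives are the linearity test of Blum et al. (1993), the test for linear threshold functions of Matulef et al. (2010), and the quantitative versions of Arrow's theorem by Kalai (2002) and Mossel (2012). We borrow from this literature the use of orthogonal expansions, and the division of variables into a few influential ones and a nearly Gaussian remainder (see also Servedio 2007).

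*Organization of the Paper.* Section 2 states the representation theorem. Section 3 explains the role of the key attributes. Section 4 gives the consequences for testing and for least-squares estimation. All proofs are in the appendix.

## 2. Representation with Imperfect Judgments

Let attribute $k$ have a set $X_k$ of $n_k$ levels, where $2\le n_k\le L$, for all $k=1,\dots,m$. Let $X=X_1\times\dots\times X_m$. For each pair of distinct profiles, the consumer chooses one. We call the list of all these choices a *response table*. Unless stated otherwise, random profiles are independent and uniform on $X$.

We use two error rates.

- The *cycle rate* $\delta_1$ is the probability that the choices among three random profiles form a cycle.
- To define the *dependence rate* $\delta_2$, draw two random profiles. On each attribute where they agree, replace the shared level in both by one newly drawn level. Then $\delta_2$ is the probability that the choice switches from one side of the pair to the other.

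Thus $\delta_1=0$ means transitivity, and $\delta_2=0$ means preferential independence.

Rank the profiles by the number of comparisons they win, breaking ties in any fixed way. Let $V(x)$ denote the fraction of profiles ranked at or below $x$. The *prominence* of attribute $k$ is

$$\tau_k=\max_{a\in X_k,\ 0\le v\le 1}\big|\Pr(V>v\mid x_k=a)-\Pr(V>v)\big|. \tag{1}$$

A *mixed rule* has a set $H$ of *key attributes*, two real functions $c$ and $g$ of the key levels $x_H$, and a linear part

$$u(x)=\sum_{k\notin H}u_k(x_k),$$

in which the part worths of each attribute average zero. The rule prefers $x$ to $y$ if

$$c(x_H)>c(y_H), \tag{2}$$

or if

$$c(x_H)=c(y_H)\quad\text{and}\quad g(x_H)+u(x)>g(y_H)+u(y). \tag{3}$$

As in Kohli and Jedidi (2007), the single utility function $\beta c+g+u$ represents the two stages when $\beta$ is large enough.

We call the linear part *$\varepsilon$-fine* if no part worth exceeds, in absolute value, $\varepsilon$ times the standard deviation of $u$. This includes the case $u=0$. The *error* of a rule is the probability that two random profiles are distinct and the rule does not strictly prefer the one that the consumer chose.

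**THEOREM 1.** *For every $L\ge2$ and $\varepsilon>0$, there are $\delta>0$ and $K<\infty$ with the following property. Consider any number of attributes, each with at most $L$ levels, and any response table with $\delta_1,\delta_2\le\delta$. Then there is a mixed rule such that:*

*(i) its error is at most $\varepsilon$;*

*(ii) it satisfies preferential independence exactly;*

*(iii) it has at most $K$ key attributes, and these are the most prominent ones; and*

*(iv) its linear part is $\varepsilon$-fine.*

The converse is immediate. If a mixed rule satisfies independence and has error $\varepsilon$, then $\delta_1\le3\varepsilon$ and $\delta_2\le2\varepsilon$, because each comparison used to define these rates is uniformly distributed. Small error rates therefore characterize closeness to such a rule, uniformly in $m$.

*Idea of the Proof.* Consider the rank of $x$ among the profiles that share its level of attribute $k$. Under independence, this rank does not depend on what the level is. It follows that the effect of a minor attribute on the overall rank of $x$ is nearly a function of that overall rank alone. Second differences are symmetric, so the vector of these effects cannot change direction as the rank changes, except where it vanishes. This step is a discrete counterpart of the argument that Leontief (1947) uses for smooth functions. Independence on the key attributes then forces a single direction throughout, and this direction gives the part worths. The ranks at which the vector vanishes are barriers that the minor attributes almost never cross. They give the lexicographic stage.

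## 3. The Role of the Key Attributes

Theorem 1 places the familiar models in one family. A consumer who trades off many comparable attributes needs no key attributes. A standard lexicographic consumer is approximated with $u=0$: the first $K$ attributes settle all but a fraction $2^{-K}$ of the comparisons. The car buyer of §1 uses both stages.

The key attributes cannot be absorbed into a linear model, even approximately. We illustrate this with a version of the example of Kraft et al. (1959). Give five optional features the weights $1,2,5,6,10$, and order sets of features by total weight. Apart from shared features, there are exactly four ties. Resolve them as

$$\{4\}\succ\{1,3\},\quad \{2,3\}\succ\{1,4\},\quad \{1,5\}\succ\{3,4\},\quad \{1,3,4\}\succ\{2,5\}. \tag{4}$$

Tied sets always differ on feature 4, so no three sets are tied. The resulting order is therefore transitive, and it satisfies independence. Place any number of further attributes lexicographically below these five. Then $\delta_1=\delta_2=0$.

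Now take any two settings $t,t'$ of the further attributes. Attach $(t,t')$ to the first two comparisons in (4), and $(t',t)$ to the last two. Every level then appears equally often among the winners and the losers, so any linear model misses at least one of the four comparisons. Its error is at least $2^{-10}$, for every $m\ge5$. Theorem 1 says that obstructions of this kind can always be confined to a bounded set of attributes.

## 4. Inference

*Testing the Model.* One trial consists of five paired comparisons: three to look for a cycle, and two to look for a violation of independence. Take $\delta$ from Theorem 1 and run $\lceil3/\delta\rceil$ independent trials. A consumer who satisfies both conditions always passes. If no rule meeting (i)–(iv) exists, a violation appears with probability at least $1-e^{-3}>0.95$. The questions can be drawn in advance, no parameters are estimated, and the number of questions does not depend on $m$.

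*Least-Squares Estimation.* Conjoint analysts often regress ranks on attribute dummies, although ranks are not interval scaled. Support for the practice has come mainly from simulations and empirical comparisons (Green and Srinivasan 1978). The next theorem gives a justification that does not assume a linear consumer. Let $\ell$ denote the centered least-squares fit of $V$ on the main effects in the full factorial design. Let $R^2$ denote the share of the variance of $V$ that it explains.

**THEOREM 2.** *For every $L\ge2$ and $\varepsilon>0$, there is $\delta>0$ with the following property. If each attribute has at most $L$ levels, $\delta_1,\delta_2\le\delta$, and $\tau_k\le\delta$ for all $k$, then the linear model $\ell$ has error at most $\varepsilon$, and $|R^2-3/\pi|\le\varepsilon$.*

The two-level case is closely related to the stability results for Gaussian noise of Mossel and Neeman (2015), which our proof does not use.

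Theorems 1 and 2 have no numerical constants. For two-level attributes and error-free data, a short calculation in the style of Kalai (2002) gives one, with no restriction on prominence.

**THEOREM 3.** *If every attribute has two levels and $\delta_1=\delta_2=0$, then $R^2\ge5/6$.*

A high $R^2$ is thus weak evidence for compensatory preferences. The nonadditive consumer of §3 obtains at least $5/6$ on two-level attributes. A consumer covered by Theorem 2 obtains about $0.955$. A standard lexicographic consumer obtains exactly 1, because the ranks are then the values of a positional number system.

## 5. Conclusion

For attributes with a bounded number of levels, near transitivity and near independence on uniformly random profiles force a consumer to be close to a mixed rule. The two-stage model, usually adopted as an assumption, is thus a consequence of two properties that can be checked with a questionnaire of fixed length.

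Three questions remain open. First, our proof uses compactness and gives no values for $\delta$ and $K$. Such values are needed before the test can be calibrated for a survey. Second, the theorem concerns small error rates, and it says nothing about a consumer who reverses, say, one judgment in five. Third, the constants depend on $L$. When there are many more levels than attributes, random profiles rarely share a level, and a different design is needed.

## Appendix. Theorems and Proofs

*Notation.* We write $\|F\|$ for the root mean square of $F$. Let $F=\sum_AF_A$ be the orthogonal analysis-of-variance decomposition, in which $F_A$ is the interaction of the attributes in $A$. Let $\Pi_d$ keep the terms with $|A|\le d$. Let $E_k$ average over attribute $k$, and let $D_k=I-E_k$. Then $\sum_k\|D_kF\|^2=\sum_A|A|\,\|F_A\|^2$.

Given a set $T$ of attributes, write $x=(h,t)$, where $t$ lists the levels in $T$. Let $\mathcal A_T$ be the Euclidean space of additive, mean-zero functions of $t$. We write $|w|$ for the root mean square of $w\in\mathcal A_T$. If $w=\sum_kw_k$, then

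$$w_k(a)^2\le L|w_k|^2\quad\text{for every level }a. \tag{A1}$$

Let $x^{k\to a}$ denote $x$ with attribute $k$ set to $a$. The *gradient* $\nabla F(x)\in\mathcal A_T$ has part worth $F(x^{k\to a})-E_kF(x)$ at level $a$ of attribute $k\in T$. Thus $\nabla w=w$ for $w\in\mathcal A_T$. The decomposition gives the inequality of Efron and Stein (1981):

$$E\operatorname{Var}(F\mid h)\le\sum_{k\in T}\|D_kF\|^2=E|\nabla F|^2. \tag{A2}$$

Define

$$\Gamma_k(v,a)=\Pr(V>v\mid x_k=a)-\Pr(V>v).$$

Let $\Gamma(v)\in\mathcal A_T$ have these part worths. It is the projection of the indicator of $\{V>v\}$ onto $\mathcal A_T$. Finally, let $\omega(r)=r\sqrt{2L\ln(e/r)}$ for $0<r\le1$, with $\omega(0)=0$. This function is increasing, and $\int_0^1dr/\omega(r)=\infty$.

The first lemma is of a known kind (see Fox et al. 2010). It rests on the count of circular triads by Kendall and Babington Smith (1940).

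**LEMMA 1.** *The response table and the ranking $V$ disagree on a random pair with probability at most $3\sqrt{\delta_1}$.*

**PROOF.** Let $\chi(x,y)$ be $1$ if $x$ is chosen, $-1$ if $y$ is chosen, and $0$ if $x=y$. Let $b(x)=E_y\chi(x,y)$. Define $\chi^*$ and $b^*$ in the same way from the ranking. Write $\Delta b=b(x)-b(y)$.

For three distinct profiles, the sum

$$\chi(x,y)\chi(x,z)+\chi(y,x)\chi(y,z)+\chi(z,x)\chi(z,y)$$

is $-3$ for a cycle and $1$ otherwise. For other triples it does not depend on the table. Hence $\|b\|^2=\|b^*\|^2-4\delta_1/3$. Because the ranking sorts by $b$,

$$\|b\|^2=\tfrac12E[\chi\,\Delta b]\le\tfrac12E[\chi^*\Delta b]=\tfrac12E[\chi\,\Delta b^*]=\|b^*\|^2-E\big[|\Delta b^*|\,;\,\chi\ne\chi^*\big].$$

Also, $\Pr(0<|\Delta b^*|<r)\le r$. Thus $\Pr(\chi\ne\chi^*)\le r+4\delta_1/(3r)$ for all $r>0$. Minimizing over $r$ proves the lemma. □

From now on we work with the ranking. Let $\delta$ denote its dependence rate, so that $\delta\le\delta_2+6\sqrt{\delta_1}$.

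Let $f(x,y)$ be the indicator of $V(y)\le V(x)$, so that $V=E_yf$. Let $P$ average a function of $(x,y)$ over all replacements of the shared levels. Then $P$ is an orthogonal projection, and the residual $e=f-Pf$ has $\|e\|^2=\delta/2$.

If $F$ is a mean-zero function of $x_k$ alone, then $PF$ equals $F$ when $x_k\ne y_k$, and zero otherwise. Taking products over attributes gives, for any function $F$ of $x$ alone,

$$\|PF\|^2=\sum_A\|F_A\|^2\prod_{k\in A}(1-1/n_k). \tag{A3}$$

**LEMMA 2.** *The following hold for every $T$ and every $d\ge1$.*

*(a) $|\Gamma(v)|\le1/2$, and $|\Gamma(v)-\Gamma(v')|\le\omega(\Pr(v<V\le v'))$ for $v<v'$.*

*(b) $\|V-\Pi_dV\|\le\sqrt\delta+(1-1/L)^{d/2}$.*

*(c) Let $G_k(x)=\Gamma_k(V(x),x_k)$ and $R_k=V-G_k$. Then $\sum_k\|\Pi_dD_kR_k\|^2\le Ld\delta$.*

**PROOF.** (a) An indicator has variance at most $1/4$, which gives the first bound. The second is a standard estimate (cf. Talagrand 1996). Let $|w|=1$, and let the event $C$ have probability $p>0$. By (A1) and Hoeffding's (1963) lemma, $E\exp(sw)\le\exp(s^2L/2)$. Jensen's inequality gives $sE[w\mid C]\le s^2L/2+\ln(1/p)$ for all $s>0$. Optimizing over $s$ gives $E[w1_C]\le\omega(p)$. Take the maximum over $w$.

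(b) Let $F=V-\Pi_dV$. Then $\|F\|^2=E[fF]=E[eF]+E[f\,PF]$. Apply the Cauchy–Schwarz inequality and (A3).

(c) By the definition of $\Gamma_k$,

$$R_k(x)=E_y[f(x,y)\mid y_k=x_k].$$

If we replace $f$ by $Pf$, the right side does not depend on $x_k$. We may therefore replace $f$ by $e$ when computing $D_kR_k$.

Decompose $e=\sum e_{A,B}$, where $A$ indexes the attributes of $x$, and $B$ those of $y$. Averaging over the attributes of $y$ other than $k$ leaves only $B=\emptyset$ and $B=\{k\}$. Setting $y_k=x_k$ and applying $D_k$ turns each remaining term into an interaction of $A\cup\{k\}$. It removes the terms with $B=\emptyset$ and $k\notin A$. Thus $\Pi_dD_kR_k$ is obtained by applying these two operations to

$$\sum_{A\ni k,\ |A|\le d}e_{A,\emptyset}+\sum_{|A\cup\{k\}|\le d}e_{A,\{k\}}.$$

Setting $y_k=x_k$ multiplies the squared norm by at most $L$. Each term of $e$ appears for at most $d$ values of $k$. The sum in (c) is therefore at most $Ld\|e\|^2$. □

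The next two lemmas concern a sequence of rankings and sets $T$, indexed by $n$, with $L$ fixed. We usually omit the index. We assume that

$$m\to\infty,\qquad\delta\to0,\qquad\tau:=\max_{k\in T}\tau_k\to0. \tag{A4}$$

Then $V$ is asymptotically uniform on $[0,1]$, and Lemma 2(a) gives, uniformly,

$$|\Gamma(v)-\Gamma(v')|\le\omega(|v-v'|)+o(1). \tag{A5}$$

**LEMMA 3.** *Under (A4), there are functions $Q$ with $\|Q-V\|\to0$ such that*

$$E\big|\nabla\Psi(Q)-\Psi'(V)\Gamma(V)\big|^2\to0$$

*for every fixed $\Psi:\mathbb R\to\mathbb R$ with a bounded, uniformly continuous derivative.*

**PROOF.** Choose $d\to\infty$ so slowly that $d\delta\to0$ and $d\tau^2\to0$. Let $Q=\Pi_dV$. Let $B(x)=\Gamma(V(x))$, with part worths $B_{k,a}(x)$. Let $\tilde B(x)\in\mathcal A_T$ have part worths $\tilde B_{k,a}=E_k\Pi_{d-1}B_{k,a}$.

(1) We first show that $E|B-\tilde B|^2\to0$. By orthogonality,

$$E|B-\tilde B|^2=E|B-\Pi_{d-1}B|^2+\sum_{k\in T}\frac1{n_k}\sum_a\|D_k\Pi_{d-1}B_{k,a}\|^2. \tag{A6}$$

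Obtain $x^\circ$ from $x$ by redrawing each attribute with probability $1/d$. For any scalar or vector function $F$,

$$E|F(x)-F(x^\circ)|^2=2\sum_A\big(1-(1-1/d)^{|A|}\big)E|F_A|^2.$$

For $F=V$ this tends to zero, by Lemma 2(b) applied at degree $\lfloor\sqrt d\rfloor$. By (A5), it also tends to zero for $F=B$. Each term with $|A|\ge d$ has a coefficient of at least 1. The first term of (A6) therefore tends to zero.

For the second term, divide $[0,1]$ into $J$ equal intervals $I_j$, and pick $v_j\in I_j$. Let $\psi_j$ be the indicator of $V\in I_j$. Replacing $B$ by $\sum_j\psi_j\Gamma(v_j)$ changes the square root of the second term by at most $\omega(1/J)+o(1)$. Since $|\Gamma_k(v_j,a)|\le\tau$, the term after this replacement is at most

$$J\tau^2\sum_j\sum_k\|D_k\Pi_{d-1}\psi_j\|^2\le J\tau^2d.$$

Let $n\to\infty$, and then $J\to\infty$.

(2) Let $\tilde G_k(x)=\tilde B_{k,x_k}(x)$. This function has degree at most $d$, and $E_k\tilde G_k=0$. Hence

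$$D_kQ-\tilde G_k=\Pi_dD_kR_k+\Pi_dD_k(G_k-\tilde G_k).$$

By (A1), $\sum_{k\in T}\|G_k-\tilde G_k\|^2\le L\,E|B-\tilde B|^2$. The part worths of attribute $k$ in $\nabla Q$ and $\tilde B$ do not depend on $x_k$. Lemma 2(c) and step (1) therefore give

$$E|\nabla Q-\tilde B|^2=\sum_{k\in T}\|D_kQ-\tilde G_k\|^2\to0.$$

Thus $E|\nabla Q-B|^2\to0$.

(3) Let $r_k(x)$ be the range of $Q(x^{k\to a})$ over $a$. By (A1), $E\sum_{k\in T}r_k^2\le4L\,E|\nabla Q|^2=O(1)$. Also, $r_k\le2\tau+2\sqrt L\,|(\nabla Q-B)_k|$. For fixed $\eta>0$ and large $n$, it follows that

$$E\sum_{k\in T}r_k^2\,1\{r_k>\eta\}\le16L\,E|\nabla Q-B|^2\to0.$$

By the mean value theorem, component $k$ of $\nabla\Psi(Q)-\Psi'(Q)\nabla Q$ has norm at most $r_k$ times the modulus of continuity of $\Psi'$ at $r_k$. Split the sum of squares according to whether $r_k>\eta$, and let $\eta\to0$. This gives $E|\nabla\Psi(Q)-\Psi'(Q)\nabla Q|^2\to0$. Finally, $\Psi'(Q)\nabla Q-\Psi'(V)B\to0$ in mean square, because $\Psi'$ and $B$ are bounded and $\|Q-V\|\to0$ by Lemma 2(b). □

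We need Osgood's uniqueness theorem (Hartman 1964, Chapter III). Let $\rho\ge0$ be a function on $\mathbb R$ that vanishes outside $(0,1)$ and has modulus of continuity $\omega$. Because $\int_0^1dr/\omega(r)=\infty$, the equation $dv/ds=\rho(v)$ has a unique solution $\varphi_s(v)$ starting at each $v$.

This *flow* is jointly continuous, is strictly increasing in $v$, and satisfies $\varphi_s\circ\varphi_{s'}=\varphi_{s+s'}$. Each orbit is either a zero of $\rho$, or an open interval on which $\varphi_s(v)$ strictly increases with $s$. By uniqueness and the Arzelà–Ascoli theorem, the flow $\varphi^\gamma$ of $\rho+\gamma$ converges to $\varphi$ locally uniformly as $\gamma\downarrow0$.

**LEMMA 4.** *Assume (A4) and $L^{m-|T|}\delta\to0$. Along a subsequence, there are a fixed function $\rho$ as above, functions $W_n(h)\in[0,1]$, and $w\in\mathcal A_T$ such that*

$$V(h,t)-\varphi_{w(t)}(W_n(h))\to0\quad\text{in probability}. \tag{A7}$$

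*Either $\rho=0$ and $w=0$, or $|w|=1$ and the largest absolute part worth of $w$ tends to zero.*

**PROOF.** By (A5), we can pass to a subsequence on which $\langle\Gamma(v),\Gamma(v')\rangle$ converges uniformly to a continuous function $\kappa(v,v')$. Let $\rho(v)=\sqrt{\kappa(v,v)}$. It has modulus $\omega$ and vanishes at 0 and 1. Extend it by zero.

Let $V'=V(h,t')$, where $t'$ is drawn afresh. We may also assume that $(V,V')$ converges in distribution to a pair $(Y,Y')$.

(1) *The direction of $\Gamma$ is locally constant.* Choose an orthonormal basis $(b_i)$ of $\mathcal A_T$ in which each function depends on one attribute. For an $\mathcal A_T$-valued function $S(x)$, define the matrix

$$M(S)_{ij}=E[\langle S(x),b_i\rangle\,b_j(x)].$$

By Bessel's inequality, its squared Frobenius norm is at most $E|S|^2$.

The entry $M(\nabla F)_{ij}$ equals $E[Fb_ib_j]$ if $b_i$ and $b_j$ belong to different attributes, and zero otherwise. So $M(\nabla F)$ is symmetric. By Lemma 3, the antisymmetric part of $M(\psi(V)\Gamma(V))$ tends to zero for every continuous $\psi$. Approximation in mean square extends this to the indicator $\psi$ of an interval $(v,v']$.

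Let $r=v'-v$. For this indicator, replacing $\Gamma(V)$ by $\Gamma(v)$ changes the matrix by at most $\sqrt r\,\omega(r)+o(1)$ in norm. The resulting matrix is $\Gamma(v)\otimes(\Gamma(v)-\Gamma(v'))$. Taking antisymmetric parts and limits gives

$$\rho(v)^2\rho(v')^2-\kappa(v,v')^2\le2r\,\omega(r)^2.$$

On a closed interval where $\rho>0$, the limiting angle between $\Gamma(v)$ and $\Gamma(v')$ is therefore $o(r)$, uniformly as $r\to0$. (Continuity excludes angles near $\pi$.) Angles satisfy the triangle inequality. Subdividing the interval shows that

$$\kappa(v,v')=\rho(v)\rho(v')\quad\text{whenever }\rho>0\text{ on }[v,v']. \tag{A8}$$

(2) *A change of scale makes the rank linear in $t$.* For fixed $\gamma>0$, define

$$\sigma(v)=\int_0^v\frac{dr}{\rho(r)+\gamma},\qquad\lambda(v)=\frac{\rho(v)}{\rho(v)+\gamma},\qquad N(v)=\frac{\Gamma(v)}{\rho(v)+\gamma}.$$

Lemma 3 gives $E|\nabla\sigma(Q)-N(V)|^2\to0$. Also, $|N(v)|\to\lambda(v)\le1$ uniformly. By (A2), $E(\sigma(Y)-\sigma(Y'))^2\le2$.

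Let $\gamma\downarrow0$. By monotone convergence, the integral of $1/\rho$ between $Y$ and $Y'$ is almost surely finite. Near a zero $z$ we have $\rho(v)\le\omega(|v-z|)$, so this integral diverges on each side of $z$. Hence, almost surely,

$$Y=Y',\quad\text{or }\rho>0\text{ on the closed interval between }Y\text{ and }Y'. \tag{A9}$$

Let $w_h=E[N(V)\mid h]\in\mathcal A_T$, and let $g_0(h)=E[\sigma(V)\mid h]$. For fixed $\gamma$, (A8) and (A9) give

$$E|N(V)-w_h|^2=\tfrac12E|N(V)-N(V')|^2\to\tfrac12E(\lambda(Y)-\lambda(Y'))^2.$$

By (A9), this limit tends to zero with $\gamma$. Applying (A2) to $\sigma(Q)-w_h(t)$ bounds $\limsup\|\sigma(V)-g_0(h)-w_h(t)\|^2$ by the same limit.

We now let $\gamma\to0$ with $n$, slowly enough that

$$\|\sigma(V)-g_0(h)-w_h(t)\|\to0,\qquad E|N(V)-w_h|^2\to0. \tag{A10}$$

We also require that $\tau/\gamma\to0$, that $|N(v)|-\lambda(v)\to0$ uniformly, and that $E\lambda(V)$ tend to the Lebesgue measure of $\{\rho>0\}$. Every part worth of $w_h$ is at most $\tau/\gamma$ in absolute value.

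(3) *One direction serves for all $h$.* If $\rho=0$, set $w=0$. Otherwise, $E|w_h|$ has a positive limit. Draw $h,\tilde h,t,t'$ independently. The function $Pf$ has the same value at the pairs $((h,t),(h,t'))$ and $((\tilde h,t),(\tilde h,t'))$. The ranking therefore orders these pairs differently with probability at most $4L^{m-|T|}\|e\|^2\to0$. By (A10), for each $\eta>0$,

$$\Pr\big(w_h(t)-w_h(t')>\eta,\ \ w_{\tilde h}(t)-w_{\tilde h}(t')<-\eta\big)\to0. \tag{A11}$$

Given $h$ and $\tilde h$, the two differences are asymptotically jointly normal by Lindeberg's theorem. The approximation is uniform, because the norms are bounded and the part worths tend to zero uniformly.

Suppose that $|w_h||w_{\tilde h}|-\langle w_h,w_{\tilde h}\rangle\ge\theta>0$. The corresponding normal laws form a compact family, and each gives positive probability to the open quadrant $(+,-)$. For some $\eta$ depending on $\theta$, the conditional probability of the event in (A11) is then bounded away from zero. It follows that $|w_h||w_{\tilde h}|-\langle w_h,w_{\tilde h}\rangle\to0$ in probability. Taking expectations gives $E|w_h|-|Ew_h|\to0$.

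Let $w=Ew_h/|Ew_h|$. Its part worths are $O(\tau/\gamma)$, and

$$E\big|w_h-|w_h|\,w\big|^2=2E\big[|w_h|\,(|w_h|-\langle w_h,w\rangle)\big]\to0.$$

Moreover, $|w_h|-\lambda(V)\to0$ in probability. Whether or not $\rho=0$, we obtain

$$\sigma(V)=g_0(h)+\lambda(V)\,w(t)+o_P(1), \tag{A12}$$

where $o_P(1)$ denotes a term tending to zero in probability.

(4) *Return to the rank scale.* Let $W_n(h)=\sigma^{-1}(g_0(h))$. Since $\varphi^\gamma_s(v)=\sigma^{-1}(\sigma(v)+s)$, equation (A12) says that

$$\varphi^\gamma_{w(t)}(W_n(h))=\varphi^\gamma_s(V),\qquad s=(1-\lambda(V))\,w(t)+o_P(1).$$

Here $s$ is bounded in probability. If $\rho(V)\ge\sqrt\gamma$, then $1-\lambda(V)\le\sqrt\gamma$, so $s=o_P(1)$. If $\rho(V)<\sqrt\gamma$, then by compactness $V$ is within $o(1)$ of a zero of $\rho$, which $\varphi$ fixes. In both cases $\varphi_s^\gamma(V)=V+o_P(1)$. The convergence of $\varphi^\gamma$ to $\varphi$ now gives (A7). □

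We use one further observation. If $E|V-\hat V|\le\eta^2$, then $\hat V$ fails to reproduce the strict order of a random pair with probability at most $6\eta$. Indeed, a failure requires one of the two deviations to exceed $\eta$, or else $0<|V(x)-V(y)|\le2\eta$.

**PROOF OF THEOREM 1.** Suppose that the theorem fails for some $L$ and $\varepsilon$. Then, for each $n$, there is a table with $\delta_1,\delta_2\le1/n$ for which no rule satisfies (i)–(iv) with $K=n$.

If $m$ is bounded along a subsequence, both rates are eventually zero. We can then make every attribute a key attribute and set $c=V$, which is a contradiction. So $m\to\infty$. By Lemma 1, it suffices to approximate the rankings.

(1) *Choice of $T$.* Number the attributes in decreasing order of prominence. Fix $\eta>0$. By (A1) and (A5), applied to all the attributes, there is a finite grid with the following property for large $n$: if $\tau_k>\eta$, then $|\Gamma_k(v,a)|>\eta/2$ for some grid point $v$ and some level $a$. Because $|\Gamma(v)|^2\le1/4$, each grid point accounts for at most $L/\eta^2$ attributes. The number of attributes with $\tau_k>\eta$ is thus bounded.

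Pass to a subsequence on which, for each $k$, the number $n_k$ is eventually constant and $E[V\mid x_1,\dots,x_k]$ converges to a function $\bar V_k$. These functions form a bounded martingale on the infinite product $\Omega=\prod_kX_k$. Let $\bar V$ be its limit.

Choose $K_n\to\infty$, with $K_n<m$, so slowly that:

- $L^{K_n}\delta\to0$;
- the first $K_n$ attributes have their limiting numbers of levels; and
- $E[V\mid x_1,\dots,x_{K_n}]-\bar V_{K_n}\to0$ uniformly.

Let $T=\{K_n+1,\dots,m\}$. Then Lemma 4 applies.

(2) *The limiting preference.* Regard $h$ as the first $K_n$ coordinates of a random point $\alpha\in\Omega$, independent of $t$. Let $Z$ be an independent standard normal variable. Either $w(t)$ converges in distribution to $Z$, or $\varphi$ is the identity.

The function $\mu(v)=E\varphi_Z(v)$ is an increasing homeomorphism of $[0,1]$. By (A7), $E[V\mid h]-\mu(W_n(h))\to0$ in probability. Thus $W_n$ converges in probability to $W=\mu^{-1}(\bar V)$, and

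$$V-\varphi_{w(t)}(W(\alpha))\to0\quad\text{in probability}. \tag{A13}$$

In particular, $\varphi_Z(W(\alpha))$ is uniform on $[0,1]$. Define

$$\chi_s(\alpha,\alpha')=\operatorname{sign}\big(\varphi_s(W(\alpha))-W(\alpha')\big).$$

Redrawing the shared levels among the first $l$ attributes changes the ranking's comparison of a random pair with probability at most $4\|e\|^2\to0$. By (A13), the four ranks involved converge jointly in distribution. Ties within a pair have probability zero in the limit. Thus, if $Z'$ is an independent copy of $Z$, this operation almost surely leaves $\chi_{Z-Z'}(\alpha,\alpha')$ unchanged.

By Fubini's theorem, there is a countable dense set of numbers $s$, which we call *regular*, such that $\chi_s$ is almost surely unchanged by any replacement of finitely many shared levels.

(3) *An exact order on finitely many attributes.* Fix $k$. From here on, $h$ and $h'$ denote settings of the first $k$ attributes, and $\xi$ denotes the remaining coordinates of a point of $\Omega$. For regular $s$, we claim that

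$$\zeta(\xi)=\chi_s((h,\xi),(h',\xi))$$

is almost surely constant, and that the constant is unaffected by the levels that $h$ and $h'$ share.

Let $\xi^1$ and $\xi^2$ be random sequences that agree through coordinate $l$ and are independent afterward. Let $z$ be their common part. Because $s$ is regular,

$$q_l=E\big[\chi_s((h,\xi^1),(h',\xi^2))\mid z\big]$$

depends neither on $z$ nor on the levels shared by $h$ and $h'$.

As $l\to\infty$, the values of any fixed measurable function at $\xi^1$ and $\xi^2$ differ by $o_P(1)$. We apply this to $W(h',\cdot)$ and to $\zeta$. With probability tending to one,

$$\chi_s((h,\xi^1),(h',\xi^2))=\zeta(\xi^1)+1\{\zeta(\xi^1)=\zeta(\xi^2)=0\}\operatorname{sign}\big(W(h',\xi^1)-W(h',\xi^2)\big).$$

The last term changes sign when $\xi^1$ and $\xi^2$ are exchanged, so its conditional mean is zero. Thus $q_l-E[\zeta\mid z]\to0$ in mean. Martingale convergence gives $\zeta=\lim q_l$ almost surely, which proves the claim.

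The function $s\mapsto\varphi_s(v)-v'$ is continuous, and it is either constant or strictly increasing. Its signs on a dense set therefore determine all its signs. Hence, for almost every $\xi$ and all $h,h'$, the whole function

$$s\mapsto\chi_s((h,\xi),(h',\xi)) \tag{A14}$$

is unaffected by the levels shared by $h$ and $h'$. Call such a $\xi$ *good*.

(4) *The rule.* For a good $\xi$, let

$$\hat V(x)=\varphi_{w(x)}(W(h,\xi)),\qquad h=(x_1,\dots,x_k).$$

As $k\to\infty$, redrawing the coordinates after $k$ changes $W$ by an amount tending to zero in mean. We can therefore choose a good $\xi$ for each $k$ so that $E|W(h,\xi)-W(\alpha)|\to0$. By (A13) and the continuity of $\varphi$, $\limsup_nE|V-\hat V|$ then tends to zero as $k\to\infty$. Fix $k$ so large that $\hat V$ has error at most $\varepsilon/2$ relative to the ranking, for all large $n$.

Let $H=\{1,\dots,k\}$, and let $u=w$. The attributes $k+1,\dots,K_n$ thus have zero part worths. Let $c(h)$ be the midpoint of the orbit containing $W(h,\xi)$. If the orbit is an interval, define $g(h)$ by $W(h,\xi)=\varphi_{g(h)}(c(h))$. If it is a point, set $g(h)=0$.

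Distinct orbits are disjoint intervals or points. The mixed rule (2)–(3) therefore agrees with every strict comparison made by $\hat V$. With Lemma 1, this gives (i) for large $n$.

The rule compares $x$ with $y$ by evaluating (A14) at $s=w(x)-w(y)$. The only exception occurs when (A14) is identically zero, and the rule then uses the sign of $s$. Neither (A14) nor $s$ depends on the shared levels, which gives (ii). Property (iii) holds once $n\ge k$, and (iv) holds for large $n$ by Lemma 4. This contradicts the choice of the tables. □

**PROOF OF THEOREM 2.** Suppose that the conclusion fails along a sequence with $\delta_1,\delta_2,\max_k\tau_k\to0$. For bounded $m$ there are finitely many tables, and a strict ranking satisfying independence has $\tau_k>0$ for every $k$. Hence $m\to\infty$.

Apply Lemma 4 with $T$ containing all the attributes. Then $Y$ and $Y'$ are independent and uniform, so (A9) implies that $\rho>0$ on $(0,1)$. There is only one vector $w_h$, and its norm tends to one. By (A10), $E|N(V)-w|^2\to0$.

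We have $V=\int_0^11\{V>v\}\,dv$ and $\Gamma(0)=\Gamma(1)=0$. Therefore

$$\ell=\int_0^1\Gamma(v)\,dv=E\,\Gamma(V)=E[(\rho(V)+\gamma)N(V)]=\Big(\int_0^1\rho\Big)w+o(1)$$

in $\mathcal A_T$. So (A7) holds with $\ell/|\ell|$ in place of $w$. Because $W_n$ is now a constant, $V$ is within $o(1)$ in mean of a nondecreasing function of $\ell$. The error of $\ell$ therefore tends to zero.

The variable $\ell/|\ell|$ is asymptotically standard normal. Since it orders almost all pairs as $V$ does, $\|V-\Phi(\ell/|\ell|)\|\to0$, where $\Phi$ is the normal distribution function. Hence

$$|\ell|=E[V\ell/|\ell|]\to E[Z\Phi(Z)]=\frac1{2\sqrt\pi}.$$

The variance of $V$ tends to $1/12$. Thus $R^2\to3/\pi$, which completes the contradiction. □

**PROOF OF THEOREM 3.** Use $\chi$ and $b$ from Lemma 1. Here $b$ is an increasing affine function of $V$, and $P\chi=\chi$. Also,

$$\|\chi\|^2=1-|X|^{-1}\le1-|X|^{-2}=3\|b\|^2.$$

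Let $F=\sum_A2^{|A|}b_A$ and $S=\sum_A2^{|A|}\|b_A\|^2$. By (A3), $\|PF\|^2=S$. Since $S=E[bF]=E[\chi\,PF]$, the Cauchy–Schwarz inequality gives $S\le\|\chi\|^2\le3\|b\|^2$.

Switching every level in both profiles exchanges the two profiles, apart from their shared levels. This operation therefore changes the sign of $\chi$, and so switching every level of $x$ changes the sign of $b(x)$. Thus $b_A=0$ whenever $|A|$ is even, and

$$S\ge\big(2R^2+8(1-R^2)\big)\|b\|^2.$$

It follows that $8-6R^2\le3$. □
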